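# On the Familywise Error of Local Two-Sample Exploration and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Differences between two samples can be localized by cutting an $\ell$-dimensional kernel embedding into $s$ regions and passing the regional $\chi^2$ $p$-values to a masking procedure. For exact $p$-values, the familywise error rate (FWER) is at most the nominal level $\alpha$. This work asks what the FWER is for the $p$-values that are actually computed, when $s$ grows with the number $N$ of points per region. We prove that the level is kept asymptotically for $s=o(N^{\ell/2})$, and that this order is optimal. Beyond it, the answer depends on the sample sizes. For balanced samples, the limiting FWER is at most $1-(1-\alpha)^{2^\ell\Delta_\ell}$, where $\Delta_\ell$ is the sphere packing density of $\mathbb R^\ell$. This is the exact worst case over distributions and masking parameters whenever a lattice packing is densest, in particular for $\ell=1,2,3,8,24$. For every other rational ratio of sample sizes, the FWER can be arbitrarily close to one. Finally, we show that a vanishing Gaussian perturbation restores the nominal level.

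## 1 Introduction

A two-sample test decides whether two distributions differ, and one often also wants to know where. Zhou et al. [1] address this by building on mean embedding tests [2, 3]. They embed the data with $\ell$ Mahalanobis kernels, partition the embedding space with a median tree, and compute a Hotelling statistic in each leaf. They then select leaves through bi-directional masked $p$-values.

Their FWER guarantee adapts that of Duan et al. [4], which builds on [5, 6]. It requires null $p$-values that are uniform, or at least *mirror-conservative*: values near one must be at least as likely as the corresponding values near zero. The $p$-values of [1], however, come from a $\chi^2$ approximation. A finer tree increases the number of tests and reduces the data available for each.

Approximate calibration of many tests is well understood when only small $p$-values matter. Fan et al. [7] obtained the range $\log s=o(N^{1/3})$ for $t$-statistics, and Liu and Shao [8] proved the corresponding moderate deviation theorem for Hotelling's statistic. Masking also relies on the largest $p$-values, which those results do not cover. Work on masking and knockoffs has treated conservative nulls [4, 9], misspecified knockoff distributions [10], dependence [11] and power [12]. To our knowledge, it is not known how many asymptotic $p$-values masking can tolerate, or how large its error can become.

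This work answers both questions for the procedure of [1]. Its contributions are the following:

- We prove asymptotic FWER control for $s=o(N^{\ell/2})$, with no smoothness or non-lattice assumption. Control can fail at $s\asymp N^{\ell/2}$.
- For balanced samples, we bound the FWER in terms of the densest sphere packing in $\mathbb R^\ell$. The same expression with the densest lattice packing is a lower bound on the worst case.
- For each rational ratio of sample sizes other than $1:1$, we show that the worst-case FWER is one, already for a single kernel.
- We give a modification that keeps the level throughout the range $\log s=o(N^{1/3})$.

Section 2 describes the procedure and its range of validity. Section 3 studies the worst case, Section 4 evaluates the bounds, and Section 5 concludes. Appendix A contains the proofs.

## 2 Masked Exploration with Many Regions

Let $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ be the images in $\mathbb R^\ell$ of two distributions $\mathbb P$ and $\mathbb Q$ under the kernel embedding. We observe independent i.i.d. testing samples of sizes $m$ and $n$. As in [1, Theorem 5], the output of training is treated as given. It consists of the embedding, the regions $\mathcal B_1,\dots,\mathcal B_s$, and nonzero directions $F_i\in\{-1,0,1\}^\ell$.

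Write $N=n/s$. Let $\Psi$ be the distribution function of $\chi^2_\ell$, and let $V_\ell$ be the volume of the unit ball, so that

$$\Psi(r^2)\sim(2\pi)^{-\ell/2}V_\ell\, r^\ell\qquad(r\to0).\tag{1}$$

We write $\mathrm{Poi}(\lambda)$ for a Poisson variable with mean $\lambda$.

**The exploration procedure**

Suppose that $\mathcal B_i$ contains $m_i$ and $n_i$ points of the two samples, with means $\bar x_i,\bar y_i$ and pooled covariance $\hat\Sigma_i$. Put

$$Z_i=\sqrt{\tfrac{m_in_i}{m_i+n_i}}\;\hat\Sigma_i^{-1/2}(\bar x_i-\bar y_i),\qquad T_i=\|Z_i\|^2,\qquad p_i=1-\Psi(T_i),$$

with $Z_i=0$ if the expression is undefined. We omit the small ridge that [1] adds to $\hat\Sigma_i$, since the $\chi^2$ limit requires it to be negligible.

Fix $\beta\in[1,2]$ and $0<p_*\le\alpha<1/2$. Let $e_i\in\{\pm1\}$ be the sign of $F_i^\top Z_i$, with a tie decided by a fair coin, and let $\beta_i=1+(\beta-1)e_i$. The local decision and the masked $p$-value are

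$$h_i=\mathbb I[p_i\le\beta_ip_*],\qquad g_i=\min\Big\{\frac{p_i}{\beta_i},\ \frac{p_*(1-p_i)}{1-\beta_ip_*}\Big\}.$$

The minimum is the first term when $h_i=1$ and the second when $h_i=0$. Sort the regions by increasing $g_i$, and set

$$v=\lfloor\ln(1-\alpha)/\ln(1-p_*)\rfloor .$$

A region is reported if it has $h_i=1$ and is preceded by fewer than $v$ regions with $h=0$. This is the stopping rule of [1, Eqn. (11)].

Zhou et al. set $e_i=+1$ at a tie. The choice is irrelevant for $\beta=1$, and we use the coin only in Theorem 3.

**The range of validity**

A region is *null* if $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ have the same conditional law on it. The FWER is the probability of reporting a null region. We let $n\to\infty$, and allow everything except $\ell,\beta,p_*,\alpha$ to depend on $n$.

**Definition 1.** A sequence of problems is *regular* if $s\to\infty$, $\log s=o(N^{1/3})$, and there is a constant $R$ such that $m\ge n/R$ and every null region satisfies the following:

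1. The expected counts $m\hat{\mathbb P}(\mathcal B_i)$ and $n\hat{\mathbb Q}(\mathcal B_i)$ lie in $[N/R,RN]$.
2. The conditional law has mean $\mu_i$ and invertible covariance $\Sigma_i$, with $\|\Sigma_i^{-1/2}(x-\mu_i)\|\le R$ almost surely.

The sequence is *balanced* if $m=n$ and $\hat{\mathbb P}(\mathcal B_i)=\hat{\mathbb Q}(\mathcal B_i)$ for every null region.

The first condition reflects median splitting. The second holds, for example, when the conditional density is within constant factors of uniform on a rectangle of any shape. It also allows discrete data. Nothing is assumed about non-null regions.

**Theorem 2.** *Every regular sequence with $s=o(N^{\ell/2})$ has $\limsup\mathrm{FWER}\le\alpha$.*

In terms of the sample size, this permits $s=o(n^{\ell/(\ell+2)})$ regions. The range $\log s=o(N^{1/3})$ for Bonferroni-type rules [7, 8] permits $s=o(n/\log^3n)$. The next section shows that the gap is real.

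## 3 The Worst-Case Familywise Error Rate

The procedure stops after meeting $v$ regions whose statistics are unusually close to zero. If the law of $Z_i$ has a hole around the origin, it stops too late. We therefore need to know how little mass a small ball around the origin can carry.

**Balanced samples and sphere packing**

Let $\Delta_\ell$ be the supremum of the densities of packings of $\mathbb R^\ell$ by equal balls, and let $\Delta_\ell^{\rm lat}$ be the supremum over lattice packings. Define

$$K_\ell=2^\ell\Delta_\ell,\qquad K_\ell^{\rm lat}=2^\ell\Delta_\ell^{\rm lat}.$$

For fixed $\alpha$ and $\beta$, let $\mathsf W_\ell(p_*)$ be the supremum of $\limsup\mathrm{FWER}$ over all balanced regular sequences.

**Theorem 3.** *For every $\ell$ and every $p_*\in(0,\alpha]$,*

$$\mathsf W_\ell(p_*)\le1-\Big(1+\frac{K_\ell\,p_*}{1-p_*}\Big)^{-v}\le1-(1-\alpha)^{K_\ell}.$$

**Theorem 4.** *For every $\ell$ and every $p_*\in(0,\alpha]$,*

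$$\mathsf W_\ell(p_*)\ge\sup_{\lambda>0}\ \Pr[\mathrm{Poi}(\lambda)<v]\,\big(1-e^{-p_*K_\ell^{\rm lat}\lambda}\big).$$

*The bound already holds over sequences with $\mathbb P=\mathbb Q$ and $s\asymp N^{\ell/2}$.*

As $p_*\to0$, we have $v\to\infty$ and $p_*v\to-\ln(1-\alpha)$. Taking $\lambda=v-v^{2/3}$ makes the lower bound tend to $1-(1-\alpha)^{K_\ell^{\rm lat}}$. Moreover, $\Delta_\ell=\Delta_\ell^{\rm lat}$ for $\ell=1,2$ (see [13]), $\ell=3$ [14], $\ell=8$ [15] and $\ell=24$ [16]. This gives the main result.

**Corollary 5.** *In every dimension,*

$$1-(1-\alpha)^{2^\ell\Delta_\ell^{\rm lat}}\ \le\ \sup_{0<p_*\le\alpha}\mathsf W_\ell(p_*)\ \le\ 1-(1-\alpha)^{2^\ell\Delta_\ell}.$$

*Both inequalities are equalities for $\ell\in\{1,2,3,8,24\}$.*

Running the procedure at level $1-(1-\alpha)^{1/K_\ell}$ therefore guarantees level $\alpha$ for balanced samples. In those five dimensions, no larger level works for all $p_*$. Klartag's bound $K_\ell^{\rm lat}\ge c\ell^2$ [17] shows that the worst case tends to one as $\ell$ grows.

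The proof of Theorem 3 applies Turán's theorem to a pair of i.i.d. vectors. This idea goes back to Katona [18]. Alon and Yuster [19] and Li and Madiman [20] used packing numbers to compare small-ball probabilities of i.i.d. differences, and our Lemma 12 is a limiting form of such inequalities. What is new is the link to error control, and the attainment of the constant by studentized means with random sample sizes.

**Unbalanced samples**

When $m\ne n$, the two local means are no longer identically distributed, and no bound below one remains.

**Theorem 6.** *Let $a\ne b$ be positive integers. For every $\ell$, every $p_*\in(0,\alpha]$ and every $\varepsilon>0$, there is a regular sequence with $\mathbb P=\mathbb Q$, $m:n=a:b$ and $s\asymp N^{\ell/2}$ such that $\liminf\mathrm{FWER}\ge1-\varepsilon$.*

In particular, $o(N^{\ell/2})$ cannot be replaced by $O(N^{\ell/2})$ in Theorem 2, in any dimension. The examples in Theorems 4 and 6 use an actual kernel embedding and a population median tree. They can also be chosen to have smooth densities.

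**Restoring the nominal level**

The holes have width of order $N^{-1/2}$, so slightly wider noise fills them. Draw independent $G_i\sim\mathcal N(0,I_\ell)$, and run the procedure with

$$\tilde Z_i=\sqrt{1-\sigma^2}\,Z_i+\sigma G_i$$

in place of $Z_i$.

**Theorem 7.** *If $\sigma\to0$ and $\sigma\sqrt N\to\infty$, the modified procedure has $\limsup\mathrm{FWER}\le\alpha$ along every regular sequence.*

With $\sigma=N^{-1/4}$, the largest added noise over all regions tends to zero in probability. Randomized permutation $p$-values are another remedy, but the modification above needs no resampling.

## 4 Numerical Values of the Bounds

Table 1 evaluates the formulas of Section 3. No simulation is involved.

**Table 1:** Worst-case limiting FWER for balanced samples at $\alpha=0.05$.

| $\ell$ | 1 | 2 | 3 | 8 | 24 |
|---|---|---|---|---|---|
| Extremal lattice | $\mathbb Z$ | hexagonal | face-centered cubic | $E_8$ | Leech |
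| $K_\ell$ | 2 | 3.628 | 5.924 | 64.94 | 32373 |
| $\sup_{p_*}\mathsf W_\ell(p_*)$ | 0.0975 | 0.170 | 0.262 | 0.964 | $>0.999$ |
| Lower bound at $p_*=\alpha$ | – | 0.061 | 0.095 | 0.489 | 0.994 |

For small $\ell$, the threshold is within practical reach. The experiments of [1] use 64 regions for 10,000 instances, and $\ell=1$ is listed for several datasets; there $N^{1/2}\approx12.5$. For large $\ell$ the threshold is remote, and the last two columns are mainly of theoretical interest. All entries are worst cases, so they do not conflict with the error rates observed in [1].

## 5 Conclusion

Masked exploration with $\chi^2$ $p$-values keeps its level for $o(N^{\ell/2})$ regions. Beyond that range, its worst-case error is governed by sphere packing for balanced samples, and equals one for every other rational ratio of sample sizes. The results are asymptotic and conditional on training. We have not determined $\mathsf W_\ell(p_*)$ at a fixed $p_*$, or closed Corollary 5 in dimensions where a non-lattice packing may be densest.

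# A Detailed Proofs

Throughout, the sequence is regular, $i$ indexes a null region, and $s_0$ is the number of null regions. The constant $C$ does not depend on $n$ or $i$. Each limit is proved along an arbitrary sequence of regions and admissible counts, so it is uniform over them.

Let $\zeta=\min(s,N)^{1/4}$, and define two events:

- $\mathcal E_i$: both counts lie within $\zeta\sqrt N$ of their expectations.
- $\mathcal W_i$: both counts lie between half and twice their expectations.

Eventually $\mathcal E_i\subset\mathcal W_i$. The inequalities of Chebyshev and Chernoff give

$$\Pr[\mathcal E_i]\to1,\qquad\Pr[\mathcal W_i^c]\le4e^{-N/C}=O(s^{-2}).\tag{2}$$

## A.1 Proof of Theorem 2

We first establish four lemmas, which are also used in the later proofs. For a set $\mathcal A$, let $\mathcal A^u$ denote its $u$-neighborhood.

**Lemma 8.** [21] *Let $U$ be a sum of independent centered vectors in $\mathbb R^\ell$, each of norm at most $\tau$. Let $G$ be centered Gaussian with the same covariance. For all Borel $\mathcal A$ and $u>0$,*

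$$\Pr[U\in\mathcal A]\le\Pr[G\in\mathcal A^u]+C_\ell\, e^{-u/(C_\ell\tau)},$$

*and the same holds with $U$ and $G$ interchanged.*

**Lemma 9.** *Condition on any counts allowed by $\mathcal W_i$, and put $\delta=\sqrt{\log s/N}$.*

1. *Outside an event of probability $O(s^{-2})$, we have $\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}=I+O(\delta)$. Also, $Z_i$ converges in law to $\mathcal N(0,I)$.*
2. *If $s_0\to\infty$, then $s_0\Pr[h_i=1,\ g_i\le x/s_0]\to x$ for every $x>0$.*
3. *If $\tau\to0$, $\tau\sqrt N\to\infty$ and $\tau^\ell\ge1/(Cs)$, then $\tau^{-\ell}\,\mathrm{Law}(Z_i/\tau)$ converges vaguely to $(2\pi)^{-\ell/2}$ times Lebesgue measure.*

*Proof.* Put $U=\sqrt{m_in_i/(m_i+n_i)}\,\Sigma_i^{-1/2}(\bar x_i-\bar y_i)$, and drop the index $i$. The vector $U$ has covariance $I$ and is a sum of independent centered vectors of norm at most $C/\sqrt N$. Hoeffding's inequality gives the covariance estimate, together with $\|U\|\le C\sqrt{\log s}$, outside an event of probability $O(s^{-2})$.

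Off this event, $Z=AU$ with $A=\hat\Sigma^{-1/2}\Sigma^{1/2}$ and $A^\top A=I+O(\delta)$. Hence $A-A^{-\top}=O(\delta)$. Let $w,w'$ be unit eigenvectors of $\hat\Sigma,\Sigma$ with eigenvalues $\gamma^2,\gamma'^2$. Then

$$w^\top(A-A^{-\top})w'=\Big(\frac{\gamma'}\gamma-\frac\gamma{\gamma'}\Big)w^\top w'=\Big(1+\frac\gamma{\gamma'}\Big)\,w^\top(A-I)w'.$$

Summing squares over two eigenbases gives $\|A-I\|_F\le\|A-A^{-\top}\|_F$. Therefore

$$Z=(I+O(\delta))\,U\quad\text{outside an event of probability }O(s^{-2}).\tag{3}$$

The central limit theorem now gives the first claim.

Let $u=C\log s/\sqrt N$ with $C$ large, and let $G\sim\mathcal N(0,I)$. By (3) and Lemma 8, every Borel set $\mathcal A$ satisfies

$$\Pr[Z\in\mathcal A]\le\Pr[G\in\mathcal A^u]+O(s^{-2}),\qquad\Pr[G\in\mathcal A]\le\Pr[Z\in\mathcal A^u]+O(s^{-2}).\tag{4}$$

For $y>0$, define $r$ by $1-\Psi(r^2)=y/s_0$. Then $r=O(\sqrt{\log s})$ and $ur\to0$, so $\Pr[\|G\|\ge r\pm2u]\sim y/s_0$. The norm and direction of $G$ are independent. Hence enlarging or shrinking $\{\|z\|>r,\ \pm F^\top z>0\}$ by $2u$ leaves its Gaussian measure asymptotic to $y/(2s_0)$. By (4),

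$$s_0\Pr[p\le y/s_0,\ e=\pm1]\to y/2 .$$

Take $y=\beta x$ for the positive sign and $y=(2-\beta)x$ for the negative sign, and add. For $\beta=2$ the second event is empty. This proves the second claim.

For the third claim, we use the Fourier method of [22, Chapter 10]. The characteristic function $\varphi$ of $U$ converges pointwise to $e^{-\|t\|^2/2}$. Applying $\cos x\le1-x^2/4$, valid for $|x|\le1$, to the symmetrized summands gives $|\varphi(t)|\le e^{-\|t\|^2/4}$ for $\|t\|\le\sqrt N/C$. Let $f$ be continuous and integrable, with compactly supported Fourier transform. Since $\tau\sqrt N\to\infty$, dominated convergence gives

$$\tau^{-\ell}Ef(U/\tau)=(2\pi)^{-\ell}\int\hat f(\tau t)\varphi(t)\,dt\to(2\pi)^{-\ell/2}\int f .$$

Apply this to $f(z)=f_0(z)e^{\mathrm i w^\top z}$ for each $w\in\mathbb R^\ell$, where

$$f_0(z)=\prod_{j=1}^\ell\frac{\sin^2z_j+\sin^2(\pi z_j)}{z_j^2}>0 .$$

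By Lévy's continuity theorem, $f_0\cdot\tau^{-\ell}\mathrm{Law}(U/\tau)$ converges weakly to $(2\pi)^{-\ell/2}f_0(z)\,dz$. This proves the claim for $U$. It transfers to $Z$ by (3), because $s^{-2}=o(\tau^\ell)$. $\square$

The regions are dependent through their counts. The next lemma shows that this dependence vanishes in the limit.

**Lemma 10.** *Let $s_0\to\infty$. For each null region, let $E_{i1},\dots,E_{iJ}\subset\mathcal E_i$ be disjoint events, determined by the data in $\mathcal B_i$ and by independent randomness attached to $i$. Suppose that $s_0\Pr[E_{ij}]\to\lambda_j$ uniformly in $i$. Then the sums $\sum_i\mathbb I[E_{ij}]$ converge jointly to independent $\mathrm{Poi}(\lambda_j)$ variables.*

*Proof.* Fix $k$, and take $k$ distinct null regions with $\hat{\mathbb Q}$-masses $q_1,\dots,q_k$. The probability that the second sample gives them the counts $u_1,\dots,u_k$ is

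$$\prod_{j=1}^k\Pr[\mathrm{Poi}(nq_j)=u_j]\cdot\frac{\Pr[\mathrm{Poi}(n-n\sum_jq_j)=n-\sum_ju_j]}{\Pr[\mathrm{Poi}(n)=n]}.$$

We have $n\sum_jq_j=o(n)$. For counts allowed by the events $\mathcal E_i$, we also have $|\sum_j(u_j-nq_j)|\le k\zeta\sqrt N=o(\sqrt n)$. By Stirling's formula, the last ratio tends to one uniformly. The same holds for the first sample.

Comparing with the case $k=1$, the joint probability of such counts is $1+o(1)$ times the product of the marginal probabilities. Given the counts, the regions are independent, and the law in each depends only on its own counts. Thus, for distinct regions,

$$\Pr\Big[\bigcap_{r=1}^kE_{i_rj_r}\Big]=(1+o(1))\prod_{r=1}^k\Pr[E_{i_rj_r}].$$

All mixed factorial moments therefore converge to those of independent Poisson variables. $\square$

**Lemma 11.** *Let $K\ge1$. Suppose that, along every subsequence with $s_0\to\infty$,*

$$\liminf\ \min_i\ s_0\Pr[\mathcal E_i,\ \Psi(T_i)\le y/s_0,\ e_i=e]\ge\frac y{2K}\tag{5}$$

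*for all $y>0$ and $e\in\{\pm1\}$. With $\rho=p_*/(1-p_*)$, we then have*

$$\limsup\mathrm{FWER}\le1-(1+K\rho)^{-v}\le1-(1-\alpha)^K.$$

*Proof.* The second inequality follows from $1+K\rho\le(1+\rho)^K=(1-p_*)^{-K}$ and $(1-p_*)^v\ge1-\alpha$.

No error occurs if $v$ null regions with $h=0$ precede every null region with $h=1$. This event does not involve the non-null regions. Passing to a subsequence, we may assume that $s_0$ is constant or tends to infinity.

Suppose that $s_0$ is constant. The null $Z_i$ converge jointly to independent standard Gaussians, by Lemma 9 and conditional independence. In the limit, for $x\le p_*$,

$$\Pr[h_i=1,\ g_i\le x]=x,\qquad\Pr[h_i=0,\ g_i\le x]=x/\rho .$$

So the limiting $h_i$ are independent Bernoulli$(p_*)$ variables, independent of the ordering, and there are no ties. The limiting FWER is at most $1-(1-p_*)^v=1-(1+\rho)^{-v}$, as in [4].

Now let $s_0\to\infty$. For large $n$, the event $\{h_i=0,\ g_i\le x/s_0\}$ equals $\{\Psi(T_i)\le(1-\beta_ip_*)x/(p_*s_0)\}$. Adding (5) over the two signs gives

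$$\liminf\ \min_i\ s_0\Pr[\mathcal E_i,\ h_i=0,\ g_i\le x/s_0]\ge\frac x{K\rho}.$$

Thin these events with independent coins, so that their probabilities are asymptotic to $x/(K\rho s_0)$. By Lemma 9 and (2), the expected number of null regions with $h_i=1$ and $g_i\le x/s_0$ for which $\mathcal E_i$ fails tends to zero, for every fixed $x$.

Fix $0=x_0<\dots<x_k$. Consider the event that the least $s_0g_i$ among null regions with $h_i=1$ lies in $(x_j,x_{j+1}]$, while at least $v$ null regions have $h_i=0$ and $s_0g_i\le x_j$. These events are disjoint for different $j$, and each excludes an error. Lemmas 9 and 10 give

$$\liminf\,(1-\mathrm{FWER})\ge\sum_j(e^{-x_j}-e^{-x_{j+1}})\Pr\Big[\mathrm{Poi}\Big(\frac{x_j}{K\rho}\Big)\ge v\Big].$$

As the grid is refined and extended, the right side tends to

$$\int_0^\infty e^{-x}\Pr\Big[\mathrm{Poi}\Big(\frac x{K\rho}\Big)\ge v\Big]dx=(1+K\rho)^{-v}.\qquad\square$$

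**Proof of Theorem 2.** Let $s_0\to\infty$, and define $r$ by $\Psi(r^2)=y/s_0$. Then $r\asymp s_0^{-1/\ell}\ge s^{-1/\ell}$, so $r\sqrt N\to\infty$. Apply the third part of Lemma 9 with $\tau=r$ to the half-balls $\{\|z\|<1,\ \pm F_i^\top z>0\}$. By (1) and (2), this gives (5) with $K=1$. Lemma 11 finishes the proof. $\square$

## A.2 Proof of Theorem 3

**Lemma 12.** *Let $\nu_n$ be sub-probability measures on $\mathbb R^\ell$ converging weakly to a probability measure with density $f\in L^2$. If $r_n\to0$, then*

$$\liminf\frac{(\nu_n\otimes\nu_n)\{\|w-w'\|<r_n\}}{V_\ell\,r_n^\ell}\ge\frac1{K_\ell}\int f^2 .$$

*Proof.* Tile $\mathbb R^\ell$ by cubes of side $\gamma$. Let $M$ be the largest number of points in one cube with mutual distances at least $r$. Repeating such a configuration with period $\gamma+r$ gives a packing by balls of radius $r/2$. Hence

$$MV_\ell\,r^\ell\le K_\ell(\gamma+r)^\ell .$$

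Draw $k$ i.i.d. points from any probability measure on a cube, and join two points when their distance is less than $r$. The graph has no independent set of size $M+1$. By Turán's theorem, it has at least $k(k-M)/(2M)$ edges. Taking expectations and letting $k\to\infty$, two independent points are joined with probability at least $1/M$.

Apply this to the normalized restriction of $\nu_n$ to each cube $\mathcal C$. The ratio in the lemma is then at least

$$\frac1{K_\ell(\gamma+r_n)^\ell}\sum_{\mathcal C}\nu_n(\mathcal C)^2 .$$

By Fatou's lemma, its lower limit is at least $K_\ell^{-1}\gamma^{-\ell}\sum_{\mathcal C}(\int_{\mathcal C}f)^2$. This tends to $K_\ell^{-1}\int f^2$ as $\gamma\to0$. $\square$

**Proof of Theorem 3.** By balance, the two local samples in $\mathcal B_i$, including their sizes, are i.i.d. Let $N_i$ be their common expected size, and put

$$W=\sqrt{N_i/2}\;\Sigma_i^{-1/2}(\bar x_i-\mu_i),\qquad W'=\sqrt{N_i/2}\;\Sigma_i^{-1/2}(\bar y_i-\mu_i).$$

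Call a local sample *good* if its size is within $\zeta\sqrt N$ of $N_i$ and its own sample covariance is at least $(1-N^{-1/4})\Sigma_i$. This has probability tending to one. Let $\nu_n$ be the law of $W$ restricted to the event that the first sample is good. By the central limit theorem, $\nu_n$ converges weakly to $\mathcal N(0,I/2)$, whose density satisfies $\int f^2=(2\pi)^{-\ell/2}$.

The pooled covariance is a convex combination of the two sample covariances. So if both samples are good, then $\mathcal E_i$ holds and $T_i\le(1+o(1))\|W-W'\|^2$, with a deterministic $o(1)$. Lemma 12 and (1) give, for any $r\to0$,

$$\Pr[\mathcal E_i,\ T_i\le r^2]\ge(1-o(1))\,\Psi(r^2)/K_\ell .\tag{6}$$

Exchanging the two local samples preserves their joint law, $\mathcal E_i$ and $T_i$, and reverses $Z_i$. Each value of $e_i$ therefore carries half of the probability in (6). Thus (5) holds with $K=K_\ell$, and Lemma 11 applies. $\square$

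If ties are assigned $e_i=+1$ as in [1], use (6) with the smaller threshold $(1-\beta p_*)x/(p_*s_0)$ for both signs. This gives the first bound of Theorem 3 with $1-\beta p_*$ in place of $1-p_*$. Its limit as $p_*\to0$ is unchanged.

## A.3 Proof of Theorem 4

One construction serves for both lower bounds. Dividing by random counts blurs a lattice at the scale of its own spacing, and we suppress this by making the local law sparse.

**Lemma 13.** *Let $a,b$ be coprime positive integers. Let $\Lambda\subset\mathbb R^\ell$ be a lattice with minimal distance one, $\Lambda_0$ a sublattice of index $q$, and $\varpi$ a finite measure with finite support in $\Lambda\setminus\{0\}$. Let $J,J'$ be independent compound Poisson vectors with jump measures $a\varpi,b\varpi$, and put*

$$\theta=q\Pr[bJ-aJ'\in\Lambda_0].$$

*For all $0<K<V_\ell/(\theta\det\Lambda)$ and $\lambda>0$, there is a regular sequence with $\mathbb P=\mathbb Q$, $m:n=a:b$ and $s\asymp N^{\ell/2}$ such that*

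$$\liminf\mathrm{FWER}\ge\Pr[\mathrm{Poi}(\lambda)<v]\,(1-e^{-p_*K\lambda}).$$

*Proof.* **Step 1: the local law.** The convex cone generated by $\{xx^\top:x\in\Lambda_0\}$ is dense in the positive semidefinite cone, so it contains every positive definite matrix. Apply this to $I$ minus a small multiple of the sum of $xx^\top$ over a basis of $\Lambda_0$. We obtain a finite representation $I=\sum_xw_xxx^\top$ with $w_x>0$, whose vectors generate $\Lambda_0$.

Let $0<\eta\le1/(2\sum_xw_x)$. Let $\xi^0$ equal each of $\pm x$ with probability $\eta w_x/2$, and zero otherwise. Its covariance is $\eta I$. Its characteristic function $\chi$ is nonnegative, and equals one exactly on $2\pi\Lambda_0^*$, where $\Lambda_0^*$ is the dual lattice.

For a large integer $L$, let $\xi^1$ be independent of $\xi^0$, with $\Pr[\xi^1=x]=\varpi(x)/L$ for $x\ne0$. Put $\xi=\xi^0+\xi^1$. This vector has fixed finite support, mean $O(1/L)$ and covariance $\eta I+O(1/L)$.

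**Step 2: the testing problem.** Take data in $\mathbb R^\ell$, identity Mahalanobis matrices, and the standard basis vectors as test locations. The embedding has an invertible Jacobian at the origin. Hence every law on some small cube is the embedding of a data distribution.

Let $s$ be a power of two. Place $s$ shrunken translates of the law of $\xi$ along the diagonal of this cube, with disjoint ranges in every coordinate. Give each mass $1/s$, and let $\hat{\mathbb P}=\hat{\mathbb Q}$ be the resulting law. Successive cuts at population medians separate the translates, whichever coordinates are chosen. Since $Z_i$ is invariant under translation and positive scaling, we may compute with $\xi$ in every region.

Fix $\varepsilon\in(0,1/2)$, and set

$$m=asL,\qquad n=bsL,\qquad\varsigma^2=ab(a+b)\eta L,\qquad t=(1-2\varepsilon)^2/\varsigma^2 .$$

By (1),

$$\Psi(t)\sim(1-2\varepsilon)^\ell\,V_\ell\,(2\pi\varsigma^2)^{-\ell/2}.\tag{7}$$

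Let $s\to\infty$, and choose $L$ so that $s\Psi(t)\to K\lambda$. The sequence is regular, and $s\asymp N^{\ell/2}$.

**Step 3: the mass near the origin.** Let $S,S'$ be the sums of the two local samples in a region. Then

$$bm_i(\bar x_i-\bar y_i)=D-H,\qquad D=bS-aS'\in\Lambda,\qquad H=\frac{bm_i-an_i}{n_i}\,S'.$$

By Lemma 9, on $\mathcal E_i$ and outside an event of probability $O(s^{-2})$, we have $T_i=(1+o(1))\|D-H\|^2/\varsigma^2$. There, $T_i\le t$ forces $\|D-H\|\le1-\varepsilon$. Since $\Lambda$ has minimal distance one, either $D=0$ or $\|H\|\ge\varepsilon$.

Consider the case $D=0$. Condition on counts allowed by $\mathcal E_i$, and write $D=D^0+D^1$ according to the two parts of $\xi$. The vector $D^0\in\Lambda_0$ has characteristic function $\chi(bu)^{m_i}\chi(au)^{n_i}$. Since $a$ and $b$ are coprime, this equals one only for $u\in2\pi\Lambda_0^*$. Fourier inversion on a fundamental domain and Laplace's method give

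$$\max_x\Pr[D^0=x]\le(1+o(1))\,q\det\Lambda\,(2\pi\varsigma^2)^{-\ell/2}.$$

The independent vector $D^1$ converges in total variation to $bJ-aJ'$. Moreover, $D=0$ requires $D^1\in\Lambda_0$. Hence

$$\Pr[\mathcal E_i,\ D=0]\le(1+o(1))\,\theta\det\Lambda\,(2\pi\varsigma^2)^{-\ell/2}.\tag{8}$$

Consider the case $\|H\|\ge\varepsilon$. Below, $C_0$ denotes constants independent of $\eta$ and $\varepsilon$. The same Fourier argument gives $\max_x\Pr[S=x\mid m_i]\le C_0\varsigma^{-\ell}$ on $\mathcal W_i$, for large $L$. The vector $H$ is determined by $(m_i,n_i,S')$. Given these, the condition $\|D-H\|\le1$ leaves at most $3^\ell$ values for $S$.

We also have $E(bm_i-an_i)^2\le ab(a+b)L$, and $E[\|S'\|^2\mid m_i,n_i]=n_i\ell\eta+O(1)$ on $\mathcal E_i$. It follows that $E[\|H\|^2;\mathcal E_i]\le C_0\eta$ for large $L$. Markov's inequality gives

$$\Pr[\mathcal E_i,\ \|H\|\ge\varepsilon,\ \|D-H\|\le1]\le C_0\,\eta\,\varepsilon^{-2}\varsigma^{-\ell}.\tag{9}$$

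Combining (7)–(9),

$$\limsup\frac{\Pr[\mathcal E_i,\ T_i\le t]}{\Psi(t)}\le\frac{\theta\det\Lambda+C_0\eta\varepsilon^{-2}}{(1-2\varepsilon)^\ell\,V_\ell}.$$

Choose $\varepsilon$ and then $\eta$ small enough that the right side is below $1/K$. Then $\limsup s\Pr[\mathcal E_i,\ T_i\le t]\le\lambda$.

It remains to treat atypical counts. For any counts allowed by $\mathcal W_i$, the event $T_i\le t$ forces $\|D-H\|\le C$, outside an event of probability $O(s^{-2})$. Its conditional probability is therefore $O(\varsigma^{-\ell})=O(1/s)$. By (2), $\Pr[\mathcal E_i^c,\ T_i\le t]=o(1/s)$.

**Step 4: the error.** Fix $x<p_*K\lambda$. A region with $h_i=0$ and $g_i\le x/s$ has $\Psi(T_i)\le x/(p_*s)$, and hence $T_i\le t$ for large $s$. So an error occurs whenever some region has $h_i=1$ and $g_i\le x/s$, while fewer than $v$ regions have $T_i\le t$.

Apply Lemmas 9 and 10 along subsequences on which $s\Pr[\mathcal E_i,\ T_i\le t]$ converges. The probability of this event has lower limit at least $(1-e^{-x})\Pr[\mathrm{Poi}(\lambda)<v]$. Let $x\uparrow p_*K\lambda$. $\square$

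**Proof of Theorem 4.** Apply Lemma 13 with $a=b=1$, $\Lambda_0=\Lambda$ and $\varpi=0$. Then $\theta=1$ and the sequence is balanced. The number $V_\ell/\det\Lambda$ is $2^\ell$ times the density of the packing by balls of radius $1/2$ centered on $\Lambda$. Thus $K$ can be taken arbitrarily close to $K_\ell^{\rm lat}$. $\square$

The estimates behind Step 4 also hold with strict inequalities for the size and sign of the large statistic. The resulting event is open in the data. By the portmanteau theorem, for each $n$ we may smooth the atoms so slightly that its probability falls by at most $1/n$. This gives examples with smooth densities.

## A.4 Proof of Theorem 6

**Lemma 14.** *Let $a\ne b$ be coprime positive integers, and let $\varepsilon>0$. There are an integer $q$ and a finite measure $\varpi$ on $\mathbb Z/q\mathbb Z$ such that independent compound Poisson variables $J,J'$ with jump measures $a\varpi,b\varpi$ satisfy*

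$$q\Pr[bJ-aJ'=0]<\varepsilon .$$

*Proof.* Put $\psi(u)=a(1-e^{2\pi\mathrm ibu})+b(1-e^{-2\pi\mathrm iau})$. For an odd prime modulus $p$ and a measure $\varpi_p$ on $\mathbb Z/p\mathbb Z$, Fourier inversion gives

$$\theta_p:=p\Pr[bJ-aJ'=0]=\sum_{|k|<p/2}\exp\Big(-\sum_j\varpi_p(j)\,\psi(kj/p)\Big).$$

We have $\psi(u)=c_1u^2+O(u^3)$ with $c_1=2\pi^2ab(a+b)$. By coprimality, $\operatorname{Re}\psi(u)\ge c_2u^2$ for $|u|\le1/2$ and some $c_2>0$.

Since $a\ne b$, the function $\operatorname{Im}\psi(u)=b\sin(2\pi au)-a\sin(2\pi bu)$ is not identically zero. Choose $u_0\in(0,1)$ and $w>0$ with $w|\operatorname{Im}\psi(u_0)|=\pi$. For $\gamma>0$, let $\varpi_p$ put mass $w$ at $\lfloor u_0p\rfloor$ and mass $\gamma p^2/c_1$ at $1$.

The $k$-th term of $\theta_p$ has modulus at most $e^{-\gamma c_2k^2/c_1}$. By dominated convergence,

$$\lim_{p\to\infty}\theta_p=\sum_{k\in\mathbb Z}e^{-w\psi(ku_0)-\gamma k^2}=1-2e^{-w\operatorname{Re}\psi(u_0)-\gamma}+O(e^{-4\gamma}).$$

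For large $\gamma$, this is less than one. Hence $\theta_p\le\theta_*<1$ for all large primes $p$.

Let $q$ be a product of $k$ distinct large primes. Identify $\mathbb Z/q\mathbb Z$ with the product of the groups $\mathbb Z/p\mathbb Z$, and let $\varpi$ be the sum of the measures $\varpi_p$, each placed on its own factor. The coordinates of $bJ-aJ'$ are independent, so

$$q\Pr[bJ-aJ'=0]=\prod_p\theta_p\le\theta_*^k .$$

Take $k$ large. $\square$

**Proof of Theorem 6.** We may assume that $a$ and $b$ are coprime. Choose $\lambda$ small and then $K$ large, so that $e^{-\lambda}(1-e^{-p_*K\lambda})\ge1-\varepsilon$. Lemma 14 gives $q$ and $\varpi$ with $q\Pr[bJ-aJ'=0]<V_\ell/K$.

Take $\Lambda=\mathbb Z^\ell$ and $\Lambda_0=q\mathbb Z\times\mathbb Z^{\ell-1}$, and lift $\varpi$ to representatives on the first coordinate axis. Then $K<V_\ell/(\theta\det\Lambda)$. Since $\Pr[\mathrm{Poi}(\lambda)<v]\ge e^{-\lambda}$, Lemma 13 gives the result. $\square$

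## A.5 Proof of Theorem 7

Condition on $G_i$, and apply (4) to the set $\{z:\sqrt{1-\sigma^2}\,z+\sigma G_i\in\mathcal A\}$. Averaging over $G_i$ shows that (4) also holds for $\tilde Z_i$. Thus $\tilde Z_i$ is asymptotically standard Gaussian and satisfies the second part of Lemma 9. Lemma 11 therefore applies to the modified procedure, and it remains to verify (5) with $K=1$.

Let $s_0\to\infty$, define $r$ by $\Psi(r^2)=y/s_0$, and condition on counts allowed by $\mathcal E_i$. Passing to a subsequence leaves two cases.

- Suppose that $r/\sigma\to\infty$. Then $r\sqrt N\to\infty$, so the third part of Lemma 9 applies with $\tau=r$. The independent vector $\sigma G_i/r$ tends to zero in probability. Exhausting each open half-ball by compact subsets gives (5).

- Suppose that $r/\sigma$ is bounded. Then $\sigma^\ell\ge1/(Cs)$, so the third part of Lemma 9 applies with $\tau=\sigma$. Let $\phi$ be the standard Gaussian density. The density of $\tilde Z_i$ at $\sigma w$ is

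$$\sigma^{-\ell}\,E\,\phi\big(w-\sqrt{1-\sigma^2}\,Z_i/\sigma\big).$$

  By vague convergence, this is at least $(2\pi)^{-\ell/2}-o(1)$, uniformly over bounded $w$. Integrating over a half-ball of radius $r$ and using (1) gives (5).

Lemma 11 now yields $\limsup\mathrm{FWER}\le\alpha$. $\square$
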